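# Spurious Identifiability of the Restarted Linear Noise Approximation in Bayesian Learning of Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian learning of partially observed stochastic reaction networks (SRNs) often uses a linear noise approximation (LNA) that is restarted from the filtered state after each measurement. We ask whether the restart can make the posterior certain about rates on which the data carry no information. It can, and we determine when and in which direction. For $M$ batches at system size $\Omega$, the restarted likelihood is asymptotically a Gaussian likelihood times a penalty of weight $M/\Omega$ on third cumulants. The cumulants implied by the restart have an explicit defect that depends on the hidden species. For a reversible linear pathway of any length with only the product measured, the data determine only the relaxation spectrum. If $M/\Omega\to\infty$ and the measurement noise is small, the restarted posterior nevertheless concentrates on one pathway, in which no reaction is reversible and the last step is rate-limiting. This threshold is sharp. A correction of the Kalman update makes the likelihood ratio between equivalent mechanisms tend to one for all $M=o(\Omega^2)$.

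**Key words:** stochastic reaction networks; linear noise approximation; sequential Bayesian learning; identifiability; Markov intertwining

## 1. Introduction

Mechanistic models of bioprocesses are built from SRNs in which only a few species can be measured. The exact likelihood is rarely available, and the LNA is a standard substitute. The *naive* LNA solves its mean and covariance equations once over the whole experiment. The *restarted* LNA resets them to the filtered mean and covariance after each measurement (Fearnhead et al. 2014). Xu and Xie (2025) base their RAPTOR-GEN framework on the restarted version, which they call the Bayesian updating pKG-LNA metamodel, and study the resulting posterior as the data grow. Their enzyme experiment measures only the product and fixes two of the three rate constants.

Once those constants are released, different mechanisms may generate the same product data, and a correct posterior stays spread over them. The restart, however, feeds estimates of the hidden species back into the likelihood, and equivalent mechanisms have different hidden species. *This paper asks whether the restart makes the posterior choose among mechanisms that the data cannot distinguish, and if so, which one it chooses.*

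Consider the scheme Substrate $\rightleftharpoons$ Complex $\to$ Product with enzyme in excess and first-order rates $k_F,k_R,k_{\rm cat}$. Product data determine only $k_F+k_R+k_{\rm cat}$ and $k_Fk_{\rm cat}$. Given accurate measurements and many more batches than molecules per batch, the restarted posterior concludes that $k_R=0$ and $k_{\rm cat}<k_F$, whatever the truth. A larger system delays this error but does not reduce it. Nonlinearity is not the cause, since the naive LNA has the exact mean and covariance in this example.

The contributions are these.

- For general smooth SRNs, we factorize the restarted posterior into a Gaussian part and a third-cumulant penalty (Theorem 1). We also compute the error in the cumulants that the penalty uses (Theorem 2).
- For linear pathways of any length, we identify the selected mechanism and the sharp threshold $M\asymp\Omega$ (Theorem 3). With two exact measurements, the preference for this mechanism holds at every system size (Proposition 1). With larger noise, the noise level alone can decide the outcome (Example 1).
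- We correct the restart so that equivalent mechanisms remain tied for all $M=o(\Omega^2)$ (Theorem 4).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the general theory, Section 5 treats pathways, and Section 6 gives the correction. Section 7 concludes. The proofs are in the Supplemental Material.

## 2. Literature Review

**LNA Likelihoods.** Komorowski et al. (2009) use the naive LNA for inference. Fearnhead et al. (2014) introduce the restarted likelihood studied here and find it more accurate in simulations. Related recursions are used for ion channels (Münch et al. 2022), and Dash and Dey (2026) study the stability of such filters. Fröhlich et al. (2016) examine the finite-volume bias of system-size approximations.

**Identifiability.** Komorowski et al. (2011), Browning et al. (2025) and Faul et al. (2025) ask which parameters are determined by an LNA or diffusion model. We ask whether an approximate likelihood respects a non-identifiability that is present in the exact model.

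**Misspecified Filters.** Two known phenomena are closest to ours.

- In affine term-structure models, inserting the filtered state into the variance makes the Kalman quasi-likelihood inconsistent (Duan and Simonato 1999, de Jong 2000).
- In robot localization, relinearizing an extended Kalman filter creates information about unobservable *state* directions (Huang et al. 2010).

General results on misspecified and approximate likelihoods include Berk (1966) and Ogden (2017). We know of no earlier result that gives the onset of spurious *parameter* identification under restarts, or the parameter selected.

**Intertwining.** The passage time of a birth-and-death chain is a sum of independent exponentials (Karlin and McGregor 1959). The stochastic link to a pure-birth chain that we use is due to Diaconis and Miclo (2009) and Fill (2009). Our contribution is to show that this link orders the restarted likelihood.

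## 3. Problem Statement

### 3.1. SRN and Observations

The concentration vector $s_t$ starts at a known point $s_0$. It jumps by $\mathbf c_k/\Omega$ at rate $\Omega v_k(s_t;\theta)$ for $k=1,\dots,N_r$. Put
$$\epsilon=\Omega^{-1/2},\qquad a(s)=\sum_k\mathbf c_kv_k(s;\theta),\qquad D(s)=\sum_k\mathbf c_k\mathbf c_k^\top v_k(s;\theta).$$
The network is *first order* if every $v_k$ is affine in $s$. At fixed times $0<t_1<\dots<t_H$ we observe
$$y_h=G_hs_{t_h}+\epsilon\eta_h,\qquad \eta_h\sim\mathcal N(0,\Sigma_h),$$
with independent errors. The matrix $\Sigma_h$ may be zero and may depend smoothly on $\theta$. The data are $M$ independent copies of $y=(y_1,\dots,y_H)$, generated at $\theta_0\in\Theta\subset\mathbb R^{N_\theta}$.

### 3.2. Naive and Restarted Likelihoods

The LNA equations are
$$\dot m=a(m),\qquad \dot\Gamma=\nabla a(m)\,\Gamma+\Gamma\,\nabla a(m)^\top+D(m).\tag{1}$$
The naive LNA linearizes around the solution $\bar x(t)$ started at $s_0$ and gives $y\sim\mathcal N(\mu(\theta),\epsilon^2V(\theta))$. Denote its posterior by $\Pi^{\rm N}$.

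**Assumption 1.**

(a) $\Theta$ is compact and convex with nonempty interior. The prior density is bounded above and away from zero.

(b) Each $v_k$ is smooth in $(s,\theta)$ and nonnegative on reachable states. Its derivatives in $s$ of each order at least one are bounded.

(c) $V(\theta)$ is positive definite on $\Theta$.

Part (b) covers first-order networks. After a cutoff outside the invariant set, it also covers closed mass-action networks.

The restarted LNA begins at $(\alpha_0,\beta_0)=(s_0,0)$. It integrates (1) from $(\alpha_{h-1},\beta_{h-1})$ to obtain $(m_h,\tilde\Gamma_h)$ at time $t_h$. It then uses the likelihood factor $\mathcal N(y_h;G_hm_h,\epsilon^2\tilde S_h)$, where $\tilde S_h=G_h\tilde\Gamma_hG_h^\top+\Sigma_h$, and sets
$$\alpha_h=m_h+\tilde\Gamma_hG_h^\top\tilde S_h^{-1}\chi(y_h-G_hm_h),\qquad \beta_h=\tilde\Gamma_h-\tilde\Gamma_hG_h^\top\tilde S_h^{-1}G_h\tilde\Gamma_h.\tag{2}$$

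The usual algorithm has $\chi(x)=x$. It can be undefined, because an outlier can produce negative concentrations and variances. We therefore take $\chi$ to be a smooth odd *gate*, supported in $|x|\le2\delta$, with $|\chi(x)|\le|x|$ and $\chi(x)=x$ for $|x|\le\delta$. For a small fixed $\delta$, the recursion stays within $O(\delta)$ of the one with $\chi=0$, so $\tilde S_h$ is uniformly positive definite. Denote the log-likelihood of the $M$ batches by $\ell^{\rm R}$ and the posterior by $\Pi^{\rm R}$.

**Remark 1.** The gate does not drive the results. Consider any implementation that follows the usual recursion as long as all earlier residuals are at most $\delta$, and whose later factors are at most $\Omega^C$. If $\log\Omega\ll M\le\Omega^C$, its posterior is asymptotically equal to $\Pi^{\rm R}$ in total variation (EC.2).

The set on which we compare the two likelihoods is the *ridge*
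$$\mathcal R=\{\theta\in\Theta:\mu(\theta)=\mu(\theta_0),\ V(\theta)=V(\theta_0)\}.$$
It contains every parameter that gives the same law of $y$ as $\theta_0$ for all $\Omega$. Unless stated otherwise, limits are taken as $\Omega\to\infty$ with $M=M(\Omega)$.

## 4. The Posterior under the Restarted LNA

### 4.1. Factorization

Let $z=(y-\mu(\theta))/\epsilon$, and let $\phi_V$ be the $\mathcal N(0,V)$ density. Write $\langle\cdot,\cdot\rangle_V$ for the Frobenius product of tensors after whitening by $V^{-1/2}$, and omit the subscript when $V=V(\theta_0)$. Let $\mathrm{He}_3(\zeta)=\zeta^{\otimes3}-3\,\mathrm{sym}(\zeta\otimes V)$. Assumption 1 is in force throughout.

**Lemma 1.** Under the restarted model, $z$ has mean $\epsilon b^{\rm R}(\theta)+O(\epsilon^3)$, covariance $V(\theta)+O(\epsilon^2)$, and third cumulant $\epsilon K^{\rm R}(\theta)+O(\epsilon^3)$. Its density satisfies $\log q(z)\le C-c|z|^2$. With $\zeta=z-\epsilon b^{\rm R}$ and $V=V(\theta)$,
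$$\log q(z)=\log\phi_V(\zeta)+\frac\epsilon6\langle K^{\rm R},\mathrm{He}_3(\zeta)\rangle_V+\epsilon^2R_\theta(\zeta)+O\big(\epsilon^3(1+|\zeta|)^5\big).\tag{3}$$
Here $R_\theta$ is a polynomial of degree at most four whose mean under $\phi_V$ is $-\|K^{\rm R}\|_V^2/12$. All coefficients are continuous in $\theta$, and all bounds are uniform.

**Lemma 2.** Under the jump process with parameter $\theta$, $z$ converges to $\mathcal N(0,V(\theta))$ with all moments. It has mean $\epsilon b(\theta)+O(\epsilon^3)$, covariance $V(\theta)+O(\epsilon^2)$, and third cumulant $\epsilon K(\theta)+O(\epsilon^3)$.

Let $\ell^{\rm G}$ and $\Pi^{\rm G}$ be the log-likelihood and posterior of the Gaussian model $\mathcal N(\mu(\theta)+\epsilon^2b^{\rm R}(\theta),\epsilon^2V(\theta))$. Let $\hat K$ be $\Omega^2$ times the sample third central moment of $y$, which estimates $K(\theta_0)$.

**Theorem 1 (Factorization).** Suppose $M/\log\Omega\to\infty$. There are random sets $\mathcal B\subset\Theta$ such that, in probability, $\Pi^{\rm R}(\mathcal B)\to1$, $\Pi^{\rm G}(\mathcal B)\to1$ and $\sup_{\mathcal B}\mathrm{dist}(\theta,\mathcal R)\to0$. Uniformly on $\mathcal B$,
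$$\ell^{\rm R}(\theta)-\ell^{\rm G}(\theta)=\frac{M}{12\Omega}\Big(\|\hat K\|^2-\|\hat K-K^{\rm R}(\theta)\|^2\Big)+o_P\Big(1+\frac M\Omega\Big).\tag{4}$$
If $M=O(\Omega)$, then $\Pi^{\rm R}$ is asymptotically equal in total variation to the probability measure proportional to
$$\exp\Big\{-\frac{M}{12\Omega}\|\hat K-K^{\rm R}(\theta)\|^2\Big\}\,\Pi^{\rm G}(d\theta).$$
If $M=o(\Omega)$, it is asymptotically equal to $\Pi^{\rm G}$.

The theorem needs no identifiability and no regularity of the ridge. It shows that restarting amounts to fitting the sample skewness, with $K^{\rm R}$ as the model for it.

### 4.2. The Cumulant Defect

Fix $\theta$ and run the linear Kalman filter of the naive LNA. Let $\nu_j$ be its innovations, with LNA covariance $S_j$. Let $e_j$ be its error in estimating $Z_j=(s_{t_j}-\bar x(t_j))/\epsilon$.

In the LNA, the conditional mean of $\nu_{>j}=(\nu_{j+1},\dots,\nu_H)$ given the path and measurements up to $t_j$ is $L_je_j$ for a matrix $L_j$. For linear functions of $(\nu_j,e_j)$, let $T_j$ be the limit of $\epsilon^{-1}$ times their third cumulant under the jump process.

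**Theorem 2 (Defect).** In innovation coordinates, $\Delta(\theta)=K(\theta)-K^{\rm R}(\theta)$ has the blocks
$$\begin{aligned}
\Delta(\nu_j,\nu_j,\nu_j)&=T_j(\nu_j,\nu_j,\nu_j),\\
\Delta(\nu_j,\nu_j,\nu_{>j})&=T_j(\nu_j,\nu_j,L_je_j),\\
\Delta(\nu_j,\nu_{>j},\nu_{>j})&=T_j(\nu_j,L_je_j,L_je_j).
\end{aligned}$$

These blocks determine $\Delta$ by symmetry. The third block measures how the current measurement changes the uncertainty about the hidden state. The update $\beta_j$ in (2) misses this effect because it does not involve $y_j$. The tensor $K(\theta)$ is determined by the law of the data, but $\Delta(\theta)$ need not be.

### 4.3. Selection on the Ridge

Define $J(\theta)=\frac1{12}\|K(\theta_0)-K^{\rm R}(\theta)\|^2$.

**Corollary 1.** For a first-order network, $\Pi^{\rm G}=\Pi^{\rm N}$. Let $\mathcal U$ be a neighborhood of $\arg\min_{\mathcal R}J$.

(a) If $M/(\Omega\log\Omega)\to\infty$, then $\Pi^{\rm R}(\mathcal U)\to1$ in probability.

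(b) For every sufficiently large fixed $\Omega$, $\Pi^{\rm R}(\mathcal U)\to1$ almost surely as $M\to\infty$.

## 5. Mechanism Selection in Linear Pathways

Start $\Omega$ molecules in species $A_1$ of the pathway
$$A_1\rightleftharpoons A_2\rightleftharpoons\cdots\rightleftharpoons A_r\to\text{Product},\qquad r\ge2.$$
Species $A_i$ moves forward at rate $k_i^+\in[k_{\min},k_{\max}]$, where $k_{\min}>0$. For $i\ge2$ it moves backward at rate $k_i^-\in[0,k_{\max}]$. These $2r-1$ rates form $\theta$. Only the product is measured, with known $\Sigma_h=\sigma^2$.

Let $Q$ be the generator of one molecule restricted to $A_1,\dots,A_r$, and let $\lambda_1\ge\dots\ge\lambda_r>0$ be the eigenvalues of $-Q$.

**Assumption 2.** At $\theta_0$, the eigenvalues are distinct and lie in $(k_{\min},k_{\max})$.

They are always distinct when all backward rates are positive. Define the *sorted irreversible pathway* $\theta^*$ by
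$$k_i^+=\lambda_i(\theta_0),\qquad k_i^-=0.$$

**Theorem 3.** Suppose that Assumption 2 holds and $H\ge r$.

(a) The ridge is the $(r-1)$-dimensional set $\{\theta:\lambda(\theta)=\lambda(\theta_0)\}$. The exact and naive likelihoods depend on $\theta$ only through $\lambda(\theta)$. Under either posterior, the conditional law of $\theta$ given $\lambda$ is therefore that of the prior.

(b) If $\log\Omega\ll M\ll\Omega$, then $\|\Pi^{\rm R}-\Pi^{\rm N}\|_{\rm TV}\to0$ in probability.

(c) There is $\sigma_0>0$ such that, for $0\le\sigma<\sigma_0$, $\theta^*$ is the unique minimizer of $J$ on $\mathcal R$. If in addition $M/\Omega\to\infty$, then $\Pi^{\rm R}(\mathcal U)\to1$ in probability for every neighborhood $\mathcal U$ of $\theta^*$.

The restart penalizes a mechanism according to how much its hidden state says about future product. Among all pathways with a given spectrum, $\theta^*$ has the least informative hidden state. The next result shows this preference without a gate or a large-system limit.

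**Proposition 1.** Let $\sigma=0$, $H=2$ and $\chi(x)=x$, and let $\Omega\ge1$ be any integer. If $\lambda(\theta)=\lambda(\theta_0)$ and $\theta\ne\theta^*$, then $M^{-1}\{\ell^{\rm R}(\theta^*)-\ell^{\rm R}(\theta)\}$ converges almost surely to a positive constant as $M\to\infty$.

**Example 1 (Enzyme Kinetics).** Take $r=H=2$ and $(k_F,k_R,k_{\rm cat})=(k_1^+,k_2^-,k_2^+)$. The ridge is
$$k_F\in[\lambda_2,\lambda_1],\qquad k_{\rm cat}=\frac{\lambda_1\lambda_2}{k_F},\qquad k_R=\frac{(\lambda_1-k_F)(k_F-\lambda_2)}{k_F}.$$
Put $\vartheta(t)=(e^{-\lambda_2t}-e^{-\lambda_1t})/(\lambda_1-\lambda_2)$. As shown in EC.4, $J$ equals a constant plus a positive multiple of $(W-W_\sigma)^2$ on the ridge, where
$$W=\frac{\{\lambda_1\lambda_2\vartheta(t_2-t_1)\}^2\vartheta(t_1)}{(1-\mu_1)^2}\Big(\frac{1-\mu_1}{k_F}-\vartheta(t_1)\Big),$$
$$W_\sigma=(1-2\mu_1)\Big(\frac{1-\mu_2}{1-\mu_1}\cdot\frac{\sigma^2}{\mu_1(1-\mu_1)+\sigma^2}\Big)^2.$$
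The quantity $W$ is positive and strictly decreasing in $k_F$. If $\mu_1<1/2$ and $t_2-t_1$ is small, then $W_\sigma$ passes through the whole range of $W$ as $\sigma$ increases. By Corollary 1, every point of the ridge is then selected at some noise level, regardless of which point is true.

## 6. A Cumulant-Corrected Restart

Theorem 2 identifies the missing terms. We modify the restart in two places.

1. In (1), replace $\dot m=a(m)$ by $\dot m=a(m)+\frac{\epsilon^2}2\nabla^2a(m)[\Gamma]$.
2. In (2), with $\iota_h=S_h^{-1}\chi(y_h-G_hm_h)$, add
$$\tfrac12T_h(e_h,\nu_h,\nu_h)\big[\iota_h\iota_h^\top-\epsilon^2S_h^{-1}\big]\ \text{ to }\alpha_h,\qquad T_h(e_h,e_h,\nu_h)[\iota_h]\ \text{ to }\beta_h.$$

The brackets in the second step contract the $\nu_h$ indices. The tensors $T_h$ depend on $\theta$ but not on the data, so they are shared by all batches. The first modification is the classical second-order filter drift (Athans et al. 1968), and the second is in the spirit of quadratic filtering (De Santis et al. 1995). What is new is the invariance below. A superscript C denotes the corrected quantities.

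**Theorem 4.** For all large $\Omega$, the corrected likelihood is well defined and satisfies Lemma 1 and Theorem 1. It has $b^{\rm C}=b$, and $K^{\rm C}$ is $K$ with the blocks $(\nu_j,\nu_j,\nu_j)$ set to zero. Moreover:

(a) If $\theta$ and $\theta'$ give the same law of $y$ as $\theta_0$ for all $\Omega$, then
$$\ell^{\rm C}(\theta)-\ell^{\rm C}(\theta')=O_P\big(\sqrt M/\Omega+M/\Omega^2\big).$$

(b) The true parameter minimizes $\|K(\theta_0)-K^{\rm C}(\theta)\|$ over $\mathcal R$.

## 7. Concluding Remarks

Contraction of a restarted-LNA posterior is not by itself evidence that a mechanism has been learned. Beyond about $\Omega$ batches, the restart can resolve directions on which the exact likelihood is flat. Any accurate sampler for that posterior inherits the error.

Three questions remain open here. First, we keep $H$ fixed, so a single long trajectory is not covered, and our results do not contradict the single-batch experiments of Xu and Xie (2025). Second, Theorems 1, 2 and 4 cover nonlinear networks, but we identify the limit for $M\gg\Omega$ only for first-order networks. Third, we do not show that $\Omega^2$ is the exact threshold for the corrected restart.

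# Supplemental Material

Positive constants $c,C$ may change from line to line and do not depend on $M$ or $\Omega$. We write $\kappa$ for a joint third cumulant, $\bar x_j=\bar x(t_j)$, and $\mathrm{Id}$ for the identity matrix.

## EC.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We treat the original and corrected recursions together, for $\epsilon$ in a small interval around zero. Put $u=y-\mu(\theta)=\epsilon z$.

The recursion depends on $u$ only through the gated residuals. By induction on $h$, the quantities $m_h$, $\tilde\Gamma_h$ and $\tilde S_h^{-1}$ are bounded smooth functions of $(\theta,u,\epsilon^2)$ with bounded derivatives. The residual $F_h(u,\epsilon^2)=u_h-G_h(m_h-\bar x_h)$ vanishes at $(0,0)$. Since $|m_h-\bar x_h|\le C(\sum_{i<h}|F_i|+\epsilon^2)$, we have
$$|u|\le C\Big(\sum_h|F_h|+\epsilon^2\Big).\tag{EC.1}$$

The log-density is
$$\Psi(\epsilon,z)=-\frac12\sum_h\big\{\log\det(2\pi\tilde S_h)+\tilde\nu_h^\top\tilde S_h^{-1}\tilde\nu_h\big\},$$
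where
$$\tilde\nu_h=\epsilon^{-1}F_h(\epsilon z,\epsilon^2)=\int_0^1\nabla_uF_h(t\epsilon z,\epsilon^2)z\,dt+\epsilon^{-1}F_h(0,\epsilon^2).$$
Thus $\Psi$ is smooth, including at $\epsilon=0$, and $\Psi(-\epsilon,-z)=\Psi(\epsilon,z)$. Its derivatives of order $m$ in $\epsilon$, and of any order in $z$, are $O((1+|z|)^{m+2})$. At $\epsilon=0$, $\partial_\epsilon^m\Psi$ is a polynomial of degree at most $m+2$ and parity $(-1)^m$.

By (EC.1), $\Psi\le C-c|z|^2$, so moments may be differentiated in $\epsilon$ under the integral. At $\epsilon=0$, the $\tilde\nu_h$ are the innovations of the naive Kalman filter. Hence $\Psi(0,z)=\log\phi_V(z)$.

The odd cubic $\partial_\epsilon\Psi(0,z)$ can be written uniquely as $\langle b^{\rm R},z\rangle_V+\frac16\langle K^{\rm R},\mathrm{He}_3(z)\rangle_V$ with $K^{\rm R}$ symmetric. Hermite orthogonality and parity give the three moment expansions.

Taylor expansion of $\Psi(\epsilon,\zeta+\epsilon b^{\rm R})$ in $\epsilon$ cancels the linear term and gives (3). Finally, differentiate $\int e^{\Psi(\epsilon,\zeta+\epsilon b^{\rm R})}d\zeta=1$ twice at zero. This gives
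$$\mathbb E_{\phi_V}R_\theta=-\tfrac1{72}\mathbb E_{\phi_V}\langle K^{\rm R},\mathrm{He}_3\rangle_V^2=-\tfrac1{12}\|K^{\rm R}\|_V^2.\qquad\square$$

The same proof applies to the recursion started at time $t_j$ from any attainable $(\alpha_j,\beta_j)$, treated as an additional parameter. The coefficients are smooth in that parameter.

**Proof of Lemma 2.** This is the usual system-size expansion; compare Gast et al. (2019). Call a smooth function *tame* if it and each of its derivatives grow at most polynomially. The flow $\Phi_t$ of $a$ has bounded derivatives of every positive order, so composition with $\Phi_t$ preserves tameness.

On tame functions, the generator has the Taylor expansion $a\cdot\nabla+\sum_{m\ge1}\epsilon^{2m}\mathcal A_m$, where $\mathcal A_1=\frac12D:\nabla^2$. Linear growth of the rates gives $\mathbb E_x|s_t|^p\le C_p(1+|x|)^p$. Dynkin's formula therefore yields, for every $N$,
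$$\mathbb E_xf(s_t)=f(\Phi_tx)+\sum_{m=1}^{N-1}\epsilon^{2m}\int_0^t\mathbb E_x\big[\mathcal A_m(f\circ\Phi_{t-t'})(s_{t'})\big]dt'+O\big(\epsilon^{2N}(1+|x|)^C\big).$$
Substitute this identity into its own right side, and use the Markov property for several times. Every tame function $f$ of the states at finitely many times then satisfies
$$\mathbb E_xf=\sum_{m<N}\epsilon^{2m}f_m(x)+O\big(\epsilon^{2N}(1+|x|)^C\big)\tag{EC.2}$$
with tame $f_m$. For the covariance of two linear functions, the coefficient of $\epsilon^2$ is the variation-of-constants solution of (1), that is, the LNA covariance.

The process $(s_t-\bar x(t))/\epsilon$ has bounded moments by the Burkholder–Davis–Gundy and Grönwall inequalities. It converges to the LNA process by Kurtz (1971). A moment of $z$ of degree $m$ is thus bounded, and it equals $\epsilon^{-m}$ times an expansion in $\epsilon^2$. It therefore expands in even powers of $\epsilon$ for even $m$ and in odd powers for odd $m$. $\square$

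## EC.2. Proofs of Theorem 1 and Remark 1

**Proof of Theorem 1.** Standardize the batches as $w_i=(y^{(i)}-\mu(\theta_0))/\epsilon$. Let $\bar w$, $\hat V$ and $\hat\kappa=\epsilon\hat K$ be their sample mean, covariance and third central moment. Lemma 2 and Chebyshev's inequality give
$$\bar w=O_P(\epsilon+M^{-1/2}),\qquad \hat V-V(\theta_0)=O_P(\epsilon^2+M^{-1/2}),\qquad \hat\kappa=\epsilon K(\theta_0)+O_P(\epsilon^3+M^{-1/2}).$$
Every fixed sample moment converges in probability to its Gaussian value.

Put $\xi(\theta)=(\mu(\theta)-\mu(\theta_0))/\epsilon+\epsilon b^{\rm R}(\theta)$ and $\zeta_i=w_i-\xi(\theta)$. Subtract the same data-dependent constant from both log-likelihoods, so that $\ell^{\rm G}=-Mg$ with
$$g(\theta)=\mathrm{KL}\big(\mathcal N(\bar w,\hat V)\,\|\,\mathcal N(\xi(\theta),V(\theta))\big).$$
With probability tending to one, $g\asymp|\bar w-\xi|^2+\|\hat V-V(\theta)\|^2$ uniformly on $\Theta$.

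*Step 1: the likelihood ratio.* The sample mean of $\mathrm{He}_3(\zeta_i)$ is exactly
$$\hat\kappa+3\,\mathrm{sym}\big((\bar w-\xi)\otimes(\hat V-V(\theta))\big)+(\bar w-\xi)^{\otimes3}.$$
For any fixed $A_0$, (3) therefore gives, uniformly on $\{g\le A_0\}$,
$$\frac{\ell^{\rm R}-\ell^{\rm G}}M=\frac\epsilon6\langle K^{\rm R}(\theta),\hat\kappa\rangle_{V(\theta)}+\frac{\epsilon^2}M\sum_iR_\theta(\zeta_i)+O(\epsilon g)+O_P(\epsilon^3).\tag{EC.3}$$
For small $\epsilon$, the right side has absolute value at most $g/2+O_P(\epsilon^2+1/M)$.

On $\{g>A_0\}$, the bound $\log q\le C-c|z|^2$ gives $\ell^{\rm R}/M\le C-cg$. This is at most $-1$ if $A_0$ is large. Hence, on all of $\Theta$,
$$\ell^{\rm R}/M\le-\min(g/2,1)+O_P(\epsilon^2+1/M).\tag{EC.4}$$

*Step 2: localization.* Let $\rho=\epsilon^2+M^{-1}\log(M\Omega)$, which tends to zero. On the ball of radius $(M\Omega)^{-1/2}$ around $\theta_0$, we have $g=O_P(\epsilon^2+1/M)$. This ball has prior mass at least $c(M\Omega)^{-N_\theta/2}$. By Step 1, both normalizing constants are at least $\exp\{-O_P(M\rho)\}$.

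Choose $A\to\infty$ so slowly that $A\rho\to0$ and $A\epsilon\log\Omega\to0$. Set $\mathcal B=\{g\le A\rho\}$. By (EC.4), both posteriors give $\mathcal B$ mass tending to one. On $\mathcal B$ we have $\xi\to0$ and $V(\theta)\to V(\theta_0)$. Compactness then gives $\mathrm{dist}(\theta,\mathcal R)\to0$.

*Step 3: expansion on $\mathcal B$.* The sample mean of $R_\theta(\zeta_i)$ is $-\|K^{\rm R}(\theta)\|^2/12+o_P(1)$. Replacing $V(\theta)$ by $V(\theta_0)$ in the first term of (EC.3) changes that term by $o_P(\epsilon^2+1/M)$. Also,
$$M\epsilon g\le A\epsilon M\rho\le2A\epsilon(M\epsilon^2+\log\Omega)=o(1+M\epsilon^2).$$
Multiplying (EC.3) by $M$ gives (4).

The main term of (4) is $O_P(M/\Omega+\sqrt{M/\Omega})$ uniformly on $\Theta$. If $M=O(\Omega)$, the tilted measure therefore also concentrates on $\mathcal B$, and the first total variation statement follows. If $M=o(\Omega)$, the main term tends to zero, which gives the second. $\square$

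**Proof of Remark 1.** Fix a small $\delta'>0$. By Lemma 2 and a union bound, all batches lie within $\delta'$ of $\mu(\theta_0)$ with probability tending to one. If $|\mu(\theta)-\mu(\theta_0)|\le2\delta'$, all residuals are then at most $\delta$, and the two likelihoods coincide.

For any other $\theta$, (EC.1) shows that every batch has a first residual of size at least $c\delta'$, where we may take $c\delta'\le\delta$. The corresponding factor is common to the two implementations and is at most $\Omega^Ce^{-c\Omega}$. Both unnormalized likelihoods are thus at most $e^{-cM\Omega}$ on this region. This is negligible against the normalizing constant, which is at least $e^{-O_P(M)}$. $\square$

## EC.3. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Fix $j$ and write $U=\nu_{>j}$. Let $\hat z_j=Z_j-e_j$ be the linear filter estimate, and let $P_j$ be the LNA covariance of $e_j$. For some fixed matrix $N$, $U$ equals $Nz_{>j}$ plus a linear function of $z_{\le j}$.

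Start the LNA at time $t_j$ from mean $x$ and covariance $\epsilon^2P$. Denote the resulting mean of $N(y_{>j}-\mu_{>j})$ by $\Upsilon(x)$ and its covariance by $\epsilon^2\mathsf V(x,P)$. Then
$$\Upsilon(\bar x_j)=0,\qquad\mathsf V(x,P)=\mathsf V(x,0)+\nabla\Upsilon(x)P\,\nabla\Upsilon(x)^\top.$$
Since $U$ is independent of $z_{\le j}$ in the LNA, we have $L_j=\nabla\Upsilon(\bar x_j)$ and $U=Nz_{>j}-L_j\hat z_j$.

Let $\nu,\nu'$ be components of $\nu_j$. Let $\mathsf c,\mathsf c'$ be their LNA covariances with $Z_j$, which equal their covariances with $\hat z_j$. For any $\sigma$-field $\mathcal F$ that determines $\nu$ and $\nu'$, the law of total cumulance (Brillinger 1969) gives
$$\begin{aligned}
\kappa(\nu,\nu',U)&=\kappa(\nu,\nu',\mathbb E[U|\mathcal F]),\\
\kappa(\nu,U,U)&=\kappa(\nu,\mathbb E[U|\mathcal F],\mathbb E[U|\mathcal F])+\mathrm{Cov}(\nu,\mathrm{Cov}(U|\mathcal F)).
\end{aligned}\tag{EC.5}$$
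Remainders below are bounded in every $L^p$. Coefficients of $\epsilon$ are evaluated under the Gaussian limit, which is valid because all moments converge. Derivatives of $\Upsilon$ are taken at $\bar x_j$.

*The jump process.* Let $\mathcal F$ contain the path and measurements up to $t_j$. By (EC.2),
$$\begin{aligned}
\mathbb E[U|\mathcal F]&=L_je_j+\tfrac\epsilon2\nabla^2\Upsilon[Z_j,Z_j]+\epsilon\cdot\text{const}+O(\epsilon^2),\\
\mathrm{Cov}(U|\mathcal F)&=\text{const}+\epsilon\,\partial_x\mathsf V(\bar x_j,0)[Z_j]+O(\epsilon^2).
\end{aligned}$$
In the LNA, $\mathrm{Cov}(Z_j,e_j)=P_j$. Put $X=\nabla^2\Upsilon[\mathsf c,\cdot]P_jL_j^\top$. Then (EC.5) gives
$$\begin{aligned}
K(\nu,\nu',U)&=T_j(\nu,\nu',L_je_j)+\nabla^2\Upsilon[\mathsf c,\mathsf c'],\\
K(\nu,U,U)&=T_j(\nu,L_je_j,L_je_j)+\partial_x\mathsf V(\bar x_j,0)[\mathsf c]+X+X^\top.
\end{aligned}$$
The last three terms sum to $\partial_x\mathsf V(\bar x_j,P_j)[\mathsf c]$.

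*The restarted model.* Let $\mathcal F$ be generated by $y_{\le j}$. Expanding (2) gives
$$\alpha_j=\bar x_j+\epsilon\hat z_j+\epsilon^2\omega+O(\epsilon^3),\qquad\beta_j=P_j+\epsilon\omega'+O(\epsilon^2).$$
The polynomial $\omega$ is quadratic in $\nu_{\le j}$. It has no term quadratic in $\nu_j$, because $\alpha_j$ is locally affine in $y_j$. The term $\omega'$ is linear in $\nu_{<j}$, because $\beta_j$ does not involve $y_j$. Lemma 1, applied from time $t_j$, gives
$$\begin{aligned}
\mathbb E[U|\mathcal F]&=\epsilon\big(L_j\omega+\tfrac12\nabla^2\Upsilon[\hat z_j,\hat z_j]+\text{const}\big)+O(\epsilon^2),\\
\mathrm{Cov}(U|\mathcal F)&=\text{const}+\epsilon\big(\partial_x\mathsf V(\bar x_j,P_j)[\hat z_j]+L_j\omega'L_j^\top\big)+O(\epsilon^2).
\end{aligned}\tag{EC.6}$$
By (EC.5),
$$K^{\rm R}(\nu,\nu',U)=\nabla^2\Upsilon[\mathsf c,\mathsf c'],\qquad K^{\rm R}(\nu,U,U)=\partial_x\mathsf V(\bar x_j,P_j)[\mathsf c].$$

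Finally, given $y_{<j}$, the vector $\nu_j$ is Gaussian with mean $O(\epsilon)$ and covariance $S_j+O(\epsilon)$. Its third cumulant is therefore $O(\epsilon^2)$, so $K^{\rm R}(\nu_j,\nu_j,\nu_j)=0$. Subtracting $K^{\rm R}$ from $K$ proves the theorem. $\square$

**Proof of Corollary 1.** Under the restarted model, $\alpha_h-m_h$ has conditional mean zero because $\chi$ is odd. The flow is affine, so $y$ has mean $\mu(\theta)$. Hence $b^{\rm R}=0$ and $\Pi^{\rm G}=\Pi^{\rm N}$. The true mean and covariance of a first-order network are also exactly those of the naive LNA.

(a) We may assume that $\mathcal U$ is open. Let $\theta^\dagger$ minimize $J$ on $\mathcal R$. By continuity and compactness, there are $\gamma>0$ and a neighborhood $\mathcal U'$ of $\theta^\dagger$ such that $\inf_{\mathcal B\setminus\mathcal U}J\ge\sup_{\mathcal U'}J+2\gamma$ with probability tending to one. If $M/\Omega\to\infty$, then $\hat K\to K(\theta_0)$ in probability. Thus (4) gives, with probability tending to one,
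$$\Pi^{\rm R}(\mathcal B\setminus\mathcal U)\le\frac{e^{-\gamma M/\Omega}}{\Pi^{\rm N}(\mathcal U'\cap\mathcal B)}.\tag{EC.7}$$
On the ball of radius $(M\Omega)^{-1/2}$ around $\theta^\dagger$, we have $g=O_P(1/M)$. Since $g\ge0$ everywhere, the denominator is at least $(M\Omega)^{-N_\theta/2}e^{-O_P(1)}$. This proves (a).

(b) For fixed $\Omega$, the log-likelihood of one batch is continuous in $\theta$ and bounded in absolute value by $C_\Omega(1+|y|^2)$. By the uniform strong law, the posterior concentrates on the maximizers of its expectation.

Equations (EC.3) and (EC.4) hold with expectations in place of sample averages and without the $1/M$ terms. At $\theta^\dagger$ we then have $g=0$, and the expected log-likelihood is
$$\epsilon^2\{\|K(\theta_0)\|^2/12-J(\theta^\dagger)\}+o(\epsilon^2).$$
By (EC.4), every maximizer $\theta$ has $g(\theta)=O(\epsilon^2)$, so it lies within $o(1)$ of $\mathcal R$. By (EC.3), its value is at most $\epsilon^2\{\|K(\theta_0)\|^2/12-J(\theta)\}+o(\epsilon^2)$. Hence $J(\theta)\le J(\theta^\dagger)+o(1)$, and all maximizers lie in $\mathcal U$ for large $\Omega$. $\square$

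## EC.4. Proofs for Section 5

Let $X_t$ be the state of one molecule and $\tau$ its conversion time. Put $I_h=\mathbf 1\{\tau\le t_h\}$. Then $\mu=\mathbb EI$ and $V=\mathrm{Cov}(I)+\sigma^2\mathrm{Id}$. The matrix $V$ is positive definite because $I$ takes $H+1$ affinely independent values with positive probability.

### EC.4.1. Two Spectral Lemmas

We use Theorem 3.2 of Micchelli and Willoughby (1979). It states that if a symmetric matrix $A$ has nonnegative entries and eigenvalues $a_1\le\dots\le a_r$, then every product $(A-a_1\mathrm{Id})\cdots(A-a_i\mathrm{Id})$ has nonnegative entries. The first lemma is the known intertwining (Diaconis and Miclo 2009, Fill 2009).

**Lemma EC.1.** Let $Q^*$ be the generator with $k_i^+=\lambda_i(\theta)$ and $k_i^-=0$. There is a lower triangular stochastic matrix $\Lambda$ with positive diagonal such that $\Lambda Q=Q^*\Lambda$.

*Proof.* Let the row $\Lambda_i$ be the first row of $\prod_{j<i}(\mathrm{Id}+Q/\lambda_j)$. Then $\Lambda_iQ=\lambda_i(\Lambda_{i+1}-\Lambda_i)$, and $\Lambda_{r+1}=0$ by the Cayley–Hamilton theorem. This is the intertwining relation.

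The row $\Lambda_i$ is supported on $\{1,\dots,i\}$, and $\Lambda_{ii}=\prod_{j<i}k_j^+/\lambda_j>0$. Only the last row of $Q$ has a nonzero sum, so the rows $\Lambda_1,\dots,\Lambda_r$ all sum to one.

If all backward rates are positive, a positive diagonal similarity makes $Q$ symmetric. The cited theorem, applied after adding a large multiple of $\mathrm{Id}$, gives $\Lambda\ge0$. The general case follows by continuity. $\square$

**Lemma EC.2.** The map $\theta\mapsto\lambda(\theta)$ has rank $r$ wherever the eigenvalues are distinct.

*Proof.* It suffices to show that $\mathrm{tr}\,Q,\dots,\mathrm{tr}\,Q^r$ have independent differentials. Otherwise there is a nonzero polynomial $f$ of degree less than $r$ such that $F=f(Q)$ satisfies $\mathrm{tr}(F\,dQ)=0$ for every variation of the rates. This means
$$F_{rr}=0,\qquad F_{i+1,i}=F_{ii},\qquad F_{i,i+1}=F_{i+1,i+1}\quad(i<r).$$
The diagonal entries of $QF=FQ$ telescope to $k_i^+F_{i+1,i}=k_{i+1}^-F_{i,i+1}$. Hence $k_i^+F_{ii}=k_{i+1}^-F_{i+1,i+1}$. By downward induction, the tridiagonal part of $F$ vanishes.

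The matrix $Q$ is block triangular, and its diagonal blocks are diagonally similar to Jacobi matrices. Take one such block, of size $r'$, with spectral measure $\varpi$ and orthonormal polynomials $p_0,\dots,p_{r'-1}$. The vanishing of the tridiagonal part says that $f$ is orthogonal in $L^2(\varpi)$ to all $p_i^2$ and $p_ip_{i+1}$. These products have degrees $0,1,\dots,2r'-2$, so they span $L^2(\varpi)$. Thus $f$ vanishes on the spectrum of every block. It then has $r$ distinct roots, a contradiction. $\square$

### EC.4.2. Proof of Theorem 3

*Parts (a) and (b).* Lemma EC.1 gives $\Lambda e^{tQ}=e^{tQ^*}\Lambda$. So $\tau$ is distributed as a sum of independent exponentials with rates $\lambda_i$, and the law of $y$ depends only on $\lambda$.

Conversely, suppose that two parameters have the same $\mu$. The difference of their distribution functions of $\tau$ is an exponential polynomial of total order at most $2r$. By Rolle's theorem, such a function either vanishes identically or has at most $2r-1$ real zeros, counted with multiplicity. It has a zero of order at least $r$ at the origin and $H\ge r$ further zeros. It therefore vanishes, and the Laplace transforms show that the spectra agree.

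Lemma EC.2 gives the dimension of the ridge. Part (b) follows from Theorem 1 and Corollary 1.

*Part (c), Step 1: the defect.* On the ridge, $K(\theta)=K(\theta_0)$, so $J=\|\Delta\|^2/12$. Write $\nu=\mathsf Nz$ with $\mathsf N$ unit lower triangular, and put $\xi=\mathsf N(I-\mu)$. Both $\mathsf N$ and the law of $\xi$ are constant on the ridge.

The vector $\nu$ is $\epsilon$ times a sum of $\Omega$ independent copies of $\xi$, plus independent Gaussian noise. Since the drift is linear, $L_je_j$ is exactly the conditional mean of $\nu_{>j}$ given the history up to $t_j$. By Theorem 2, the first two types of blocks of $\Delta$ are $\mathbb E\xi_j^3$ and $\mathbb E[\xi_j^2\xi_{>j}]$, which are constant on the ridge. The third type is
$$\mathbb E\big[\xi_j\,\mathbb E(\xi_{>j}\mid X_t,\ t\le t_j)^{\otimes2}\big].$$

Let $\pi_j$ be the law of $X_{t_j}$ given $\tau>t_j$. For $x\in\{1,\dots,r\}$, let $f_j(x)=\mathbb E(\xi_{>j}\mid X_{t_j}=x)$. Put $\psi_j=\mathbb E(\xi_{>j}\mid I_1,\dots,I_j)$. Then
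$$\mathbb E(\xi_{>j}\mid X_t,\ t\le t_j)=\psi_j+\mathbf 1\{\tau>t_j\}\big(f_j(X_{t_j})-\pi_jf_j\big).$$
Both $\xi_j$ and $\psi_j$ are constant on $\{\tau>t_j\}$. The third block is therefore $\Xi_j+\gamma_jW_j(\theta)$, where
$$\Xi_j=\mathbb E[\xi_j\psi_j^{\otimes2}],\qquad\gamma_j=\mathbb E[\xi_j;\tau>t_j],\qquad W_j(\theta)=\mathrm{Cov}_{\pi_j}(f_j).$$
Only $W_j$ varies along the ridge. With $\langle A,B\rangle_j=\sum_{k,l>j}A_{kl}B_{kl}/(S_kS_l)$, we obtain
$$J(\theta)=\text{const}+\frac14\sum_{j<H}S_j^{-1}\|\Xi_j+\gamma_jW_j(\theta)\|_j^2.\tag{EC.8}$$

Let $p_j=\mathbb P(\tau\le t_j\mid\tau>t_{j-1})$, with $t_0=0$ and $I_0=0$. The conditional mean $\mathbb E(I_j\mid I_{<j})=I_{j-1}+p_j(1-I_{j-1})$ is linear. At $\sigma=0$, the $\xi_j$ are therefore martingale differences, so $\Xi_j=0$ and $\gamma_j=-p_j(1-\mu_j)\ne0$. Since $\mathsf N$ is smooth in $\sigma^2$, we have $\Xi_j=O(\sigma^2)$ and $|\gamma_j|\ge c$ for small $\sigma$.

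*Step 2: comparison with $\theta^*$.* Mark quantities at $\theta^*$ with a star. The intertwining gives $\pi_j=\pi_j^*\Lambda$ and $f_j^*=\Lambda f_j$. By the law of total covariance,
$$E_j:=W_j-W_j^*=\frac12\sum_i\pi_j^*(i)\sum_{x,x'}\Lambda_{ix}\Lambda_{ix'}\big(f_j(x)-f_j(x')\big)^{\otimes2}\succeq0.\tag{EC.9}$$
Put $\mathfrak d=\sum_i\sum_{x\ne x'}\Lambda_{ix}\Lambda_{ix'}$, so that $\|E_j\|\le C\mathfrak d$. Because $\Lambda$ has a positive diagonal, $\mathfrak d=0$ only if $\Lambda=\mathrm{Id}$, that is, only if $\theta=\theta^*$.

Up to an additive constant, $f_{H-1}(x)=\mathbb P_x(\tau\le t_H-t_{H-1})$. This is strictly increasing in $x$, since a molecule at $x$ must first spend a positive time reaching $x+1$. By compactness of $\Theta$, its increments are bounded below. Also $\pi^*_{H-1}(i)>0$ for every $i$. Hence the scalars $E_{H-1}$ and $W^*_{H-1}$ satisfy $E_{H-1}\ge c\mathfrak d$ and $W_{H-1}^*\ge c$.

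Inner products of positive semidefinite matrices are nonnegative. Equation (EC.8) thus gives
$$J(\theta)-J(\theta^*)=\frac14\sum_{j<H}S_j^{-1}\Big\{\gamma_j^2\langle E_j,W_j+W_j^*\rangle_j+2\gamma_j\langle E_j,\Xi_j\rangle_j\Big\}\ge(c-C\sigma^2)\,\mathfrak d.$$
For small $\sigma$, $\theta^*$ is therefore the unique minimizer.

*Step 3: the sharp threshold.* By (EC.7), it suffices to bound $\Pi^{\rm N}(\mathcal U')$ away from zero for each neighborhood $\mathcal U'$ of $\theta^*$. Let $O$ be a small ball around $\lambda(\theta_0)$.

By Lemma EC.2, finitely many charts in which $\lambda$ is a coordinate projection cover $\lambda^{-1}(O)\cap\Theta$. The prior law of $\lambda$ thus has a bounded density on $O$.

On $\{k^-=0\}$ near $\theta^*$, we have $\lambda=k^+$. Hence $\theta\mapsto(\lambda,k^-)$ is a local diffeomorphism at $\theta^*$. By Assumption 2, its inverse maps $O\times[0,\eta]^{r-1}$ into $\mathcal U'\cap\Theta$ when $O$ and $\eta$ are small. The image under $\lambda$ of the prior restricted to $\mathcal U'$ therefore has a density bounded below on $O$.

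The naive likelihood is a function of $\lambda$ alone. It follows that $\Pi^{\rm N}(\mathcal U')\ge c\,\Pi^{\rm N}(\lambda\in O)$, and the last probability tends to one by Theorem 1. $\square$

### EC.4.3. Proposition 1 and Example 1

**Proof of Proposition 1.** The first likelihood factor depends only on $\mu_1$. Let $n_1$ be the number of unconverted molecules at $t_1$, and let $\bar n=\Omega(1-\mu_1)$ be its mean.

In molecule counts, the LNA covariance at $t_1$ is multinomial. The update (2) gives the hidden species the mean $n_1\pi_1$ and the covariance $\bar n(\mathrm{diag}\,\pi_1-\pi_1\pi_1^\top)$.

Put $f(x)=\mathbb P_x(\tau\le t_2-t_1)$ and $W=\mathrm{Var}_{\pi_1}f$, so that $0<W<p_2(1-p_2)$. The predicted number of conversions in $(t_1,t_2]$ has the correct mean $n_1p_2$. Its predicted variance is
$$v_W=\bar nW+n_1\pi_1\big(f(1-f)\big)=v_0+(\bar n-n_1)W>0,$$
where $v_0=n_1p_2(1-p_2)$ is the true conditional variance.

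Given $n_1$, the expected second log-factor is $-\frac12(\log v_W+v_0/v_W)$ plus a constant. Its derivative in $W$ is
$$-\frac{W(\bar n-n_1)^2}{2v_W^2}.$$
This is nonpositive, and it is negative unless $n_1=\bar n$. The count $n_1$ is not almost surely equal to $\bar n$. By (EC.9) and the strict monotonicity of $f$, we have $W(\theta)>W(\theta^*)$. The strong law completes the proof. $\square$

**Calculations for Example 1.** The trace and determinant of $Q$ give the ridge. The density of $\tau$ is $\lambda_1\lambda_2\vartheta(t)$. The forward and backward equations therefore give
$$\pi_1(2)=\frac{k_F\vartheta(t_1)}{1-\mu_1},\qquad f_1(2)-f_1(1)=\frac{\lambda_1\lambda_2\vartheta(t_2-t_1)}{k_F}.$$
Thus $W_1=W$.

Put $v=\mu_1(1-\mu_1)$. Then $\xi_1=I_1-\mu_1$ and $\gamma_1=-v$. Since $\mathrm{Cov}(I_1,I_2)=v(1-p_2)$,
$$\psi_1=(1-p_2)\frac{\sigma^2}{v+\sigma^2}(I_1-\mu_1).$$
Using $\mathbb E(I_1-\mu_1)^3=v(1-2\mu_1)$ and $1-p_2=(1-\mu_2)/(1-\mu_1)$, we get $\Xi_1=vW_\sigma$. Equation (EC.8) gives the stated form of $J$.

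As $t_2\downarrow t_1$, $W\to0$ uniformly on the ridge. Meanwhile $W_0=0$, and $\lim_{\sigma\to\infty}W_\sigma$ tends to $1-2\mu_1>0$. This proves the last claim of the example. $\square$

## EC.5. Proof of Theorem 4

The corrections are $O(\delta+\epsilon^2)$, so $\tilde S_h$ stays uniformly positive definite for small $\delta$ and $\epsilon$. The proof of Lemma 1 covers the corrected recursion. The proof of Theorem 1 uses only Lemmas 1 and 2.

*The mean.* Let $m(t)$ be the running filter mean. Between measurements, Taylor expansion gives
$$\frac d{dt}\mathbb E(m-\bar x)=\nabla a(\bar x)\,\mathbb E(m-\bar x)+\frac{\epsilon^2}2\nabla^2a(\bar x)\Big[\epsilon^{-2}\mathbb E(m-\bar x)^{\otimes2}+\mathbb E\Gamma\Big]+O(\epsilon^3).$$
The bracket converges to the covariance of the linear filter estimate plus that of its error. This sum is the unconditional LNA covariance. By Dynkin's formula, the true mean $\mathbb E(s_t-\bar x)$ satisfies the same equation up to $o(\epsilon^2)$.

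At a measurement, the gain term has conditional mean zero. The added term has mean $O(\epsilon^3)$, because $\mathbb E[\iota_h\iota_h^\top]=\epsilon^2S_h^{-1}+O(\epsilon^3)$. Hence $b^{\rm C}=b$.

*The third cumulant.* Repeat the second half of the proof of Theorem 2. The correction at time $t_j$ adds
$$\tfrac12T_j(e_j,\nu_j,\nu_j)\big[S_j^{-1}\nu_j\nu_j^\top S_j^{-1}-S_j^{-1}\big]\ \text{ to }\omega,\qquad T_j(e_j,e_j,\nu_j)\big[S_j^{-1}\nu_j\big]\ \text{ to }\omega'.$$
The drift correction and the earlier updates add no term quadratic in $\nu_j$ to $\omega$, and no term involving $\nu_j$ to $\omega'$.

By (EC.5) and (EC.6), the two new terms add $T_j(\nu,\nu',L_je_j)$ and $T_j(\nu,L_je_j,L_je_j)$ to the respective cumulants. These are exactly the defects in Theorem 2. The blocks $(\nu_j,\nu_j,\nu_j)$ remain zero.

*Part (a).* The parameters $\theta$ and $\theta'$ have the same $\mu,V,b,K$, and hence the same $b^{\rm C}$ and $K^{\rm C}$. Their log-densities satisfy
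$$\Psi-\Psi'=\epsilon^2R+\epsilon^3R'+O\big(\epsilon^4(1+|z|)^6\big),$$
where $R$ is an even polynomial and $R'$ is an odd one. The variance of this difference is $O(\epsilon^4)$.

By the parity statements in EC.1, $\mathbb ER=\mathbb E_{\phi_V}R+O(\epsilon^2)$ and $\mathbb ER'=O(\epsilon)$ under both the true law and $q=e^\Psi$. The true mean of $\Psi-\Psi'$ is therefore $\mathrm{KL}(q\|q')+O(\epsilon^4)$, where $q'=e^{\Psi'}$. Taylor's inequality for the exponential gives
$$0\le\mathrm{KL}(q\|q')\le\frac12\int\max(q,q')(\Psi-\Psi')^2\,dz=O(\epsilon^4).$$
Summing over the $M$ batches and applying Chebyshev's inequality proves (a).

*Part (b).* Innovation coordinates are common to all points of the ridge. There $K^{\rm C}=\mathsf PK$ for a fixed orthogonal projection $\mathsf P$, so
$$\|K(\theta_0)-K^{\rm C}(\theta)\|^2=\|(\mathrm{Id}-\mathsf P)K(\theta_0)\|^2+\|\mathsf P(K(\theta_0)-K(\theta))\|^2.$$
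The right side is minimized at $\theta=\theta_0$. $\square$
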